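# Polynomial Gaps for Integral Multiroute Flows: Single Source Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an undirected network with integral capacities, one source and $k$ sinks. An $h$-route flow is a non-negative combination of systems of $h$ edge-disjoint paths, each system joining the source to one sink. Kolman and Scheideler proved that, for fixed $h$, the minimum $h$-route cut is within a factor $O(\log^2 k)$ of the maximum fractional $h$-route flow. We show that this duality fails for integral flows. For every $h\ge2$ there are planar networks in which the cut is $(2\lfloor h/2\rfloor/h)\cdot k$ times the maximum integral flow, and the factor never exceeds $k$.

When $h$ may grow polynomially with $k$, no constant congestion removes the loss in flow. For every fixed $q$, restricting the coefficients to multiples of $1/q$ can decrease the maximum flow by a factor of $k^{1/q}$. With $h$ part of the input, it is NP-hard to approximate the maximum such flow within any smaller factor. For ordinary paths in undirected graphs, by contrast, congestion two gives a polylogarithmic gap even with many sources.

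## 1 Introduction

The classical theory of flows with a single source rests on two facts. The maximum flow equals the minimum cut, and for integral capacities the maximum is attained by an integral flow. With many sources the first fact survives up to a logarithmic factor, while integrality may cost a factor linear in the number of commodities [11]. In undirected graphs this obstacle is fragile. Chuzhoy and Li [8] proved that the loss is only polylogarithmic if every edge may be used twice.

Multiroute flows [14] model routing that has to survive link failures. An *elementary $h$-route flow* consists of $h$ edge-disjoint paths between the source and one sink, and has value $h$. An *$h$-route flow* is a non-negative combination of elementary flows that respects the capacities. An *$h$-route cut* is a set of edges that meets every elementary flow. Let $F$ be the maximum value of such a flow and $C$ the minimum capacity of such a cut.

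Bruhn et al. [4] related these two quantities for a single source and uniform capacities; for related work on multiroute cuts see [3, 9, 12]. For a single source and arbitrary capacities, Kolman and Scheideler [15] proved

$$F/h\;\le\; C\;\le\; O\big(h^5 2^{2h}(h+\log k)^2\big)\cdot F. \tag{1.1}$$

Their proof rounds a fractional cut, and the flow in (1.1) remains fractional. In fault-tolerant circuit switching, however, a connection reserves its $h$ paths entirely [2, 16]. It is natural to expect that the flow can be rounded too. Integrality costs nothing for $h=1$, and for $k=1$ it costs less than one elementary flow. We show that (1.1) cannot be improved in this direction.

**1.1 New results.** Let $F_q$ be the maximum value of an $h$-route flow whose coefficients are multiples of $1/q$. Thus $F_1$ refers to integral and $F_2$ to half-integral flows. All our networks are undirected and have a single source.

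1. Every instance satisfies $C\le kF_1$. For all $h,k\ge2$ there is a planar instance with $C=2\lfloor h/2\rfloor k$ and $F_1=h$ (Theorem 2.1). Hence the worst ratio $C/F_1$ is exactly $k$ for even $h$, and at least $(1-1/h)k$ for odd $h$.
2. For all $q\ge1$ and $r\ge2$ there is an instance with $k=r^q$ sinks and $F\ge F_{q+1}\ge k^{1/q}F_q$ (Theorem 3.1). For fixed $q$, both $h$ and the size of the network are polynomial in $k$.
3. For fixed $q$ and with $h$ part of the input, it is NP-hard to distinguish $F_1\ge hk$ from $F_q\le hk^{1-1/q}$ (Theorem 4.1). For $q=1$ this shows that the ratio $k$, achieved by serving only the best sink, is optimal unless P = NP.

The last two results compare flows with flows, and they need large $h$. They leave open whether (1.1) holds for half-integral flows.

**1.2 Comparison with previous related results.** To our knowledge, no polynomial integrality gap or polynomial hardness was known for integral multiroute flows in undirected networks with a single source.

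Our first construction is a wall, like the multiple source example of Garg, Vazirani and Yannakakis [11]. For $h=2$ its obstruction is essentially the one that Bruhn, Heinlein and Joos [5] found for edge-disjoint $A$–$B$–$A$-paths. We add the treatment of every $h$ and the exact constant, using potentials on faces in the manner of Hassin [13]. Like other obstructions based on crossings, this one disappears with congestion two.

Polynomial lower bounds for every constant congestion are known for directed graphs with many sources [7]. In undirected graphs, Chalermsook et al. [6] obtained them for a concurrent flow problem whose commodities join *sets* of vertices. The nested intervals that we use, and the idea of following a set of intervals from one level to the next, come from their work and from that of Chuzhoy and Naor [10]. We simulate directed arcs by saturated undirected edges, as do Guruganesh, Sanità and Swamy [12], who attribute the device to earlier work. Shepherd and Vetta [19] proved polynomial hardness for unsplittable flows with one sink. Their bounds rely on demands that exceed some capacities, whereas each of our paths carries one unit.

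Our main technical contribution is a way to make flows with a common source behave like $q+1$ different commodities. The difficulty is that every sink is also a junction of high degree, so a flow for one sink can imitate a flow for another. We place the sinks at the leaves of a tree and attach a gadget to each of them. The task of a flow in a gadget depends on the tree distance between its own sink and the sink of the gadget. Imitation remains possible, but it requires an edge of small capacity. If the solution is large, then in some gadget these edges cannot accommodate all the flows, and $q+1$ flows meet on one edge.

**1.3 Preliminaries.** The source is $s$, the capacities $c(e)$ are positive integers, and $m$ is the number of edges. Parallel edges are allowed; subdividing them changes none of $C$, $F$ and $F_q$.

A *family* is a multiset of elementary flows. It has *congestion $q$* if every edge $e$ is used by at most $q\,c(e)$ members. If $N_q$ is the maximum size of such a family, then

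$$F_q=hN_q/q. \tag{1.2}$$

We orient every elementary flow $f$ from its sink towards $s$, and write $f(x,y)\in\{-1,0,1\}$ for the net flow along an edge from $x$ to $y$. The following form of the single commodity theorem is standard (cf. [14]).

LEMMA 1.1. (SINGLE SINK) *Let $\nu$ be a positive integer. A sink $t$ has a family of $\nu$ elementary flows with congestion one if and only if $\sum_{e\in\delta}\min\{c(e),\nu\}\ge h\nu$ for every $s$–$t$ cut $\delta$.*

*Proof.* Necessity is clear. For sufficiency, take an integral flow $f$ of value $h\nu$ for the truncated capacities, and orient the edges along it. There is an integral flow $g$ of value $h$ with $\lfloor f/\nu\rfloor\le g\le\lceil f/\nu\rceil$. It is a $0/1$ flow, so it contains an elementary flow. The remainder $f-g$ has value $h(\nu-1)$ and lies between $0$ and $\nu-1$ on every edge, so we can repeat. □

## 2 Integral Flows and Cuts

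Fix $h,k\ge2$ and let

$$a=\lfloor h/2\rfloor,\qquad \Delta=h+2a-1 .$$

**2.1 The network.** We start with a grid with $h+k\Delta$ rows and $2hk$ columns. The top $a$ rows and the bottom $h-a$ rows are *wide*. Each of them is extended on the right by an edge to $s$. The remaining rows are divided, from top to bottom, into $k$ groups of $\Delta$ rows. Each row of the $i$-th group is extended on the left by an edge to the sink $t_i$.

Next we split every grid vertex of degree four outside the wide rows into two adjacent vertices. One keeps the upper and left edges, and the other keeps the lower and right edges. The new edge belongs to both the row and the column. The edges of the extended wide rows have capacity $hk$, and all other edges have capacity one.

The graph is planar. The rows are pairwise edge-disjoint paths, so are the columns, and every row meets every column.

LEMMA 2.1. *In this network, $C=2ak$ and $F_2\ge hk/2$.*

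*Proof.* Take any $h$ rows of $t_i$, any $h$ columns, and the $h$ wide rows. After the deletion of $h-1$ edges, one path of each kind is intact, and these three paths connect $t_i$ to $s$. By Menger's theorem the union contains an elementary flow for $t_i$. Giving each sink its own $h$ columns, we obtain $k$ elementary flows with congestion two.

An edge set of capacity less than $2ak$ contains no edge of a wide row and leaves at least $h$ columns intact. For some $i$ it has at most $2a-1$ edges in the rows of $t_i$, so $h$ of these rows are intact as well. Hence it is not an $h$-route cut. On the other hand, deleting $2a$ edges at every sink leaves each sink with degree $h-1$. □

**2.2 Potentials.** Draw a ray from $s$ to the right and a ray from every sink to the left. The rays divide the outer face into parts $O_0,\dots,O_k$, where $O_{l-1}$ lies above the ray of $t_l$ and $O_l$ lies below it. These parts and the inner faces are called *regions*.

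An elementary flow for $t_i$, extended by $h$ units along the rays of $t_i$ and $s$, is a circulation on the sphere. It therefore has an integral *potential* $\phi$ on the regions, with

$$\phi(O_l)=0 \ \text{ for } l<i,\qquad \phi(O_l)=h \ \text{ for } l\ge i .$$

The potential changes by $\pm1$ across every edge used by the flow and does not change across the other edges. Since $s$ has degree $h$, the regions around $s$ have potentials $0,1,\dots,h$ from top to bottom.

LEMMA 2.2. *In this network, $F_1=h$.*

*Proof.* An elementary flow exists by Lemma 2.1. Suppose that two elementary flows share no edge of capacity one. As $\Delta<2h$, they have different sinks $t_i$ and $t_j$, say with $i<j$. Let $\phi$ and $\psi$ be their potentials.

Consider the edges that separate a region with $\phi=a$ from a region with $\phi=a+1$. They form a subgraph whose only vertices of odd degree are $t_i$ and $s$. It contains a path $P$ from $t_i$ to $s$, which ends with the $(a+1)$-st edge at $s$, counted from the top. In the same way, the edges that separate $\psi=a-1$ from $\psi=a$ contain a path $Q$ from $t_j$ to $s$ that ends with the $a$-th edge.

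The path $P$ starts above $Q$ and arrives below it. By planarity the two paths have a common vertex $v\ne s$. We exclude every possibility for $v$.

- *A vertex of a top wide row.* Every region incident with $v$ can be reached from $O_0$ by crossing at most $a$ edges. So $\phi\le a$ on these regions, and $v$ is not on $P$.
- *A vertex of a bottom wide row.* Every region incident with $v$ can be reached from $O_k$ by crossing at most $h-a$ edges. So $\psi\ge a$ on these regions, and $v$ is not on $Q$.
- *Any other grid vertex.* It has three edges, all of capacity one, and each of $P$ and $Q$ uses two of them.
- *A sink $t_l$.* Walk around $t_l$ from $O_{l-1}$ to $O_l$, crossing its $\Delta$ edges. Both potentials start and end in $\{0,h\}$. Since $\phi$ takes the values $a$ and $a+1$, it changes at least $\min\{2a+2,\,h,\,2(h-a)\}=h$ times. Since $\psi$ takes the values $a-1$ and $a$, it changes at least $\min\{2a,\,h,\,2(h-a+1)\}=2a$ times. As $h+2a>\Delta$, the flows share an edge at $t_l$. □

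**2.3 The gap.** The example matches a simple upper bound.

THEOREM 2.1. *Every single source instance with integral capacities satisfies $C\le kF_1$. For all $h,k\ge2$ there is a planar instance with*

$$C=\frac{2\lfloor h/2\rfloor}{h}\,k\,F_1\qquad\text{and}\qquad F\ge F_2\ge \frac k2\,F_1 .$$

*Proof.* The second statement follows from Lemmas 2.1 and 2.2. For the first, let $\nu=N_1+1$. By Lemma 1.1, every sink is separated from $s$ by a cut $\delta$ with $\sum_{e\in\delta}\min\{c(e),\nu\}\le h\nu-1$. At most $h-1$ of its edges have capacity $\nu$ or more.

If $|\delta|<h$, we delete nothing. Otherwise we delete all edges of $\delta$ except the $h-1$ largest, at a cost of at most $h\nu-1-(h-1)=F_1$. Doing this for every sink gives an $h$-route cut. □

## 3 Flows with Congestion

Fix integers $q\ge1$ and $r\ge2$, and let $k=r^q$. We describe a scheduling problem and translate its instances into networks with $k$ sinks. The translation is used again in Section 4.

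**3.1 Slot systems.** A *slot system* is a rooted forest whose nodes are called *slots*. The *level* of a slot is its depth, and it lies in $\{0,\dots,q\}$. The slots of each level are partitioned into nonempty sets called *jobs*. A *chain* is a sequence of slots $\sigma_0,\dots,\sigma_q$ in which each slot is a child of the preceding one.

A *schedule* is a set of slots that contains exactly $r^j$ slots of every job of level $j$, for each $j$. The system is *jammed* if every set of slots that meets all jobs contains a chain.

With a system of $n$ slots we associate a directed graph $D$. Traverse the forest depth first, writing $u_\sigma$ on entering a slot $\sigma$ and $v_\sigma$ on leaving it. Join consecutive symbols by arcs to form a directed path. The part from $u_\sigma$ to $v_\sigma$ is the *segment* of $\sigma$. For every job $J$, add a vertex $b_J$ and the arcs $(v_\sigma,b_J)$ for all $\sigma\in J$.

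The graph $D$ has $3n-1$ arcs. Segments of the same level are vertex-disjoint, and the segment of a child lies in the interior of the segment of its parent. The segment of a slot of level $q$ is a single arc.

**3.2 The network.** Let $h=10kn$. Take a complete $r$-ary tree of height $q$. Its leaves, at height $0$, are the sinks. Add the source $s$ as the parent of the root. For a sink $t$, let $t^{(j)}$ be its ancestor at height $j$, so that $t^{(0)}=t$ and $t^{(q+1)}=s$.

Every sink $t$ has a *gadget*. This is a copy of $D$ in which each arc $e=(x,y)$ is replaced by an undirected path $x\,p_e\,p'_e\,y$ with two new vertices. If $e$ is the segment of a slot $\sigma$ of level $q$, then the edge $xp_e$ has capacity one and is called the *bottleneck* of $\sigma$.

The gadget is attached to the tree by edges of two kinds. *Feeders* join gadget vertices to $t$, and *ports* join them to proper ancestors of $t$, as follows.

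| Vertex | Feeder | Port |
|---|---|---|
| $p_e$ | none | to $s$ |
| $p'_e$ | one | none |
| $u_\sigma$, with $\sigma$ of level $j$ | one | to $t^{(j)}$ if $j\ge1$; none if $j=0$ |
| $v_\sigma$ | none | none |
| $b_J$, with $J$ of level $j$ | one of capacity $r^{j-1}$ if $j\ge1$; none if $j=0$ | to $t^{(j+1)}$ |

The *height* of a port is the height of its end in the tree. There are fewer than $5kn=h/2$ ports in total.

For a tree node $z\ne s$, let $S_z$ consist of the nodes in the subtree of $z$ and the gadgets of the sinks in this subtree. Let $\mu_z$ be the number of ports that leave $S_z$. These are the ports of the gadgets in $S_z$ whose height exceeds that of $z$. We join $z$ to its parent by $h-\mu_z$ parallel edges. As a result,

$$\text{exactly } h \text{ edges leave } S_z. \tag{3.1}$$

All capacities not specified so far are equal to $k$. The network has $O(k^2n)$ edges.

**3.3 From schedules to flows.** In the intended routing, the flow for a sink $t'$ visits every gadget. In the gadget of $t$ it performs the jobs of level $j(t,t')$, where $j(t,t')$ denotes the height of the lowest common ancestor of $t$ and $t'$.

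LEMMA 3.1. *For every schedule $X$ there is a family with one elementary flow for each sink that has the following properties.*

1. *In every gadget, the number of flows on the bottleneck of a slot $\sigma$ is at most the number of slots of $X$ in the chain ending with $\sigma$.*
2. *The capacities of all other edges are respected.*

*Proof.* For a sink $t$ and a level $j$, at most $r^j$ sinks $t'$ satisfy $j(t,t')=j$. In the gadget of $t$, for every job $J$ of level $j$, we assign distinct slots of $X\cap J$ to these sinks.

We now construct the flow for a fixed sink $t'$. Consider the gadget of $t$ and let $j=j(t,t')$. For every job $J$ of level $j$, take the segment of the slot $\sigma\in J$ assigned to $t'$, followed by the arc $(v_\sigma,b_J)$. These paths of $D$ are vertex-disjoint; let $A$ be the set of their arcs. We send one unit along each of the following:

- the paths $x\,p_e\,s$ and $t\,p'_e\,y$, for every arc $e=(x,y)\in A$;
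- the path $t\,p'_e\,p_e\,s$, for every arc $e\notin A$;
- the edges $t\,u_\sigma$ and $b_J\,t^{(j+1)}$, for every job $J$ of level $j$ and its assigned slot $\sigma$;
- the paths $t\,u_\sigma\,t^{(l)}$ and $t\,b_J\,t^{(l+1)}$, for every slot $\sigma$ and every job $J$ of level $l>j$.

No edge is used twice, and flow is conserved at every gadget vertex. The ports used are exactly those of height greater than $j$, and each carries its unit out of the gadget.

It remains to define the flow between a tree node $z$ and its parent. If $t'\in S_z$, then $j(t,t')$ is at most the height of $z$ for every sink $t\in S_z$. So all $\mu_z$ ports that leave $S_z$ are used, and we send one unit upwards on each of the $h-\mu_z$ parallel edges. If $t'\notin S_z$, we send downwards, on distinct parallel edges, as many units as leave $S_z$ through ports. This is possible because $\mu_z\le h-\mu_z$.

The net flow out of $S_z$ is now $h$ if $t'\in S_z$ and $0$ otherwise. Hence flow is conserved at all tree nodes except $t'$ and $s$. We have a flow of value $h$ with zero or one unit on each edge, and it contains an elementary flow.

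In the gadget of $t$, the feeder of $b_J$ for a job of level $l$ is used only by the $r^{l-1}$ sinks $t'$ with $j(t,t')<l$. The bottleneck of $\sigma$ is used by $t'$ only if a slot of the chain ending with $\sigma$ is assigned to $t'$, and each slot of $X$ is assigned at most once in this gadget. All other edges have capacity $k$. □

**3.4 From flows to chains.** Now let $f$ be an arbitrary elementary flow, and consider the gadget of a sink $t$. If the sink of $f$ lies in $S_z$, then by (3.1) every edge leaving $S_z$ carries one unit outwards. In particular:

$$\text{if the sink of } f \text{ is in } S_{t^{(j)}}, \text{ every port of height} >j \text{ carries a unit out of the gadget.} \tag{3.2}$$

Taking $j=q$, we see that $f(p_e,s)=1$ for every arc $e=(x,y)$ of $D$. Conservation at $p_e$ and $p'_e$ gives

$$f(x,p_e)=1-f(p'_e,p_e)\ge0,\qquad f(p'_e,y)=f(t,p'_e)-f(p'_e,p_e)\le f(x,p_e). \tag{3.3}$$

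We say that $f$ *occupies* $e$ if $f(x,p_e)=1$. For a vertex $x$ of $D$, let $\mathrm{in}_f(x)$ and $\mathrm{out}_f(x)$ be the numbers of occupied arcs that enter and leave $x$. Let $g_f(x)$ be the net flow into $x$ along its feeder and its port, if it has them. By (3.3) and conservation at $x$,

$$\mathrm{out}_f(x)\le \mathrm{in}_f(x)+g_f(x). \tag{3.4}$$

LEMMA 3.2. (JAMMED SYSTEMS) *If the slot system is jammed, then $N_q\le q\,r^{q-1}$, and so $F_q\le hk^{1-1/q}$.*

*Proof.* Suppose that a family with congestion $q$ has more than $qr^{q-1}$ members. Descend from the root, always moving to a child whose subtree contains the sinks of the most members. We reach a sink $t$ such that, for every $j\in\{0,\dots,q\}$, more than $qr^{j-1}$ members have their sinks in $S_{t^{(j)}}$. The rest of the argument takes place in the gadget of $t$.

Let $J$ be a job of level $j$. The feeder of $b_J$, if it exists, is used by at most $qr^{j-1}$ members. Hence some member $f=f_J$ has its sink in $S_{t^{(j)}}$ and uses no feeder at $b_J$. The port of $b_J$ has height $j+1$, so $g_f(b_J)=-1$ by (3.2). By (3.4), $f$ occupies an arc $(v_\sigma,b_J)$ with $\sigma\in J$. We select one such slot $\sigma=\sigma_J$.

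We claim that $f$ occupies the whole segment of $\sigma$. Every vertex $x\ne u_\sigma$ of this segment is either some $v_\tau$, or some $u_\tau$ with $\tau$ of level greater than $j$. In the first case $g_f(x)=0$. In the second case the port of $x$ carries a unit outwards by (3.2), and the feeder brings at most one unit, so $g_f(x)\le0$. Each such $x$ has exactly one entering arc in $D$. The claim follows by applying (3.4) backwards from $v_\sigma$.

The selected slots meet all jobs, so they contain a chain $\sigma_0,\dots,\sigma_q$. Let $f_0,\dots,f_q$ be the corresponding members. All of them occupy the segment of $\sigma_q$, and thus use its bottleneck.

These members are distinct. Indeed, let $i<j$. Then $f_i$ occupies the arc that leaves $v_{\sigma_j}$ along the segment of $\sigma_i$, while $f_j$ occupies the arc from $v_{\sigma_j}$ to the vertex of its job. By (3.4), a single flow occupies at most one arc leaving $v_{\sigma_j}$.

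So $q+1$ members use an edge of capacity one, a contradiction. The bound on $F_q$ follows from (1.2). □

**3.5 The gap.** Consider the system with $q+1$ roots in which every slot of level $j-1$ has $(q+1)r^j$ children, for $j=1,\dots,q$. The roots form one job, and the children of each slot form one job. The system has $n\le2(q+1)^{q+1}k^{(q+1)/2}$ slots.

It is jammed, because a set that meets all jobs contains a root, a child of that root, and so on.

On the other hand, its slots can be partitioned into $q+1$ schedules. Apply Lemma 3.1 to each of them and give every resulting elementary flow the coefficient $1/(q+1)$. A chain has $q+1$ slots, each in exactly one schedule, so every bottleneck carries at most one unit in total. All other capacities are respected too, and every sink receives $h$ units. Together with Lemma 3.2 this proves the following.

THEOREM 3.1. *For all $q\ge1$ and $r\ge2$ there is an undirected single source instance with $k=r^q$ sinks in which*

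$$F\;\ge\;F_{q+1}\;\ge\;hk\qquad\text{and}\qquad F_q\;\le\;hk^{1-1/q}.$$

*Both $h$ and the number of edges are $O\big((q+1)^{q+1}k^{(q+5)/2}\big)$.*

For $r=q+1$, Lemma 3.2 gives $N_q<k$, where $k=(q+1)^q$.

COROLLARY 3.1. *For infinitely many $k$ there is an undirected single source instance, with $h$ depending on $k$, in which a fractional $h$-route flow delivers $h$ units to every sink, but every family that serves all sinks needs congestion $\Omega(\log k/\log\log k)$.*

## 4 Hardness

We now construct slot systems that are either jammed or have a schedule with at most one slot in every chain. Throughout this section $q$ is a constant and $d=(q+1)^2$.

**4.1 Label cover.** An instance of label cover consists of a bipartite graph with sides $U$ and $W$, a label set for each side, and a map $\pi_{xy}$ from the labels of $U$ to the labels of $W$ for each edge $xy$. A labeling $\lambda$ satisfies $xy$ if $\pi_{xy}(\lambda(x))=\lambda(y)$.

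We use the following consequence of the PCP theorem [1] and parallel repetition [18]. For every constant $\eta>0$, it is NP-hard to distinguish *yes-instances*, in which some labeling satisfies all edges, from *no-instances*, in which every labeling satisfies at most an $\eta$ fraction of them. This holds even when the label sets have constant size and all vertices of $U$ have the same positive degree. We take $\eta=d^{-q-1}$.

A *clash* is a set of $d$ pairs $(x_1,\lambda_1),\dots,(x_d,\lambda_d)$, each consisting of a vertex of $U$ and a label, such that the $x_i$ have a common neighbor $y$ for which the labels $\pi_{x_iy}(\lambda_i)$ are pairwise distinct. A labeling that satisfies all edges agrees with at most one pair of any clash.

LEMMA 4.1. *In a no-instance, every labeling of at least $|U|/d^q$ vertices of $U$ contains a clash.*

*Proof.* Otherwise every $y\in W$ receives at most $d-1$ distinct labels from its labeled neighbors. Giving $y$ the most frequent one satisfies at least a fraction $1/(d^q(d-1))>\eta$ of all edges. □

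**4.2 The slot system.** Define integers by

$$w_0=1,\quad \ell_0=0,\qquad w_{j+1}=d(w_j-\ell_j),\quad \ell_{j+1}=d\ell_j+w_j .$$

Induction gives $0\le\ell_j\le jd^{j-1}$ and $d^j-\binom j2d^{j-1}\le w_j\le d^j$ for $j\le q$. Since $\binom{q+1}2<d$, it follows that

$$\ell_j+1\le w_j\le d^q\qquad\text{for } j=0,\dots,q. \tag{4.1}$$

For convenience we attach the slots of level $0$ to an auxiliary parent $o$, which is not a slot. Along with the slots we define *sites*. The only $0$-site is $\{o\}$. For $j\ge1$, a $j$-site will be a set of $w_j$ slots of level $j-1$. For $j=0,\dots,q$ we perform two steps.

1. For every $j$-site $Z$, every $I\subseteq Z$ with $|I|=\ell_j+1$, and every $x\in U$, create a job $J(Z,I,x)$ of level $j$. For each $\tau\in I$ and each label $\lambda$, this job contains $r^j$ new children of $\tau$, all *marked* $(x,\lambda)$.
2. Form the $(j+1)$-sites in all possible ways as follows. Take a $j$-site and $w_j-\ell_j$ of its elements. For each of these elements take $d$ children whose marks form a clash. The $w_{j+1}$ children make up the new site.

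The number of levels and the sizes of the sites are constants. Hence the construction takes time polynomial in $r$ and the size of the label cover instance.

LEMMA 4.2. *For a yes-instance, some schedule has at most one slot in every chain.*

*Proof.* Let $\lambda$ satisfy all edges. We choose slots level by level. A slot is *covered* if it or one of its ancestors is chosen; the node $o$ is not covered. We maintain that every $j$-site has at most $\ell_j$ covered elements, which holds for $j=0$.

For a job $J(Z,I,x)$ of level $j$, the set $I$ then contains an uncovered element $\tau$. We choose the $r^j$ children of $\tau$ in this job that are marked $(x,\lambda(x))$. Thus no chosen slot has a chosen proper ancestor.

In a $(j+1)$-site, at most $d\ell_j$ slots have a covered parent. Each of its $w_j-\ell_j$ clashes contains at most one chosen slot. So at most $d\ell_j+w_j=\ell_{j+1}$ of its elements are covered. □

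LEMMA 4.3. *For a no-instance, the system is jammed.*

*Proof.* Let $X$ meet all jobs. We may assume that it has exactly one slot in each. We show, for $j=0,\dots,q+1$, that some $j$-site lies in $X\cup\{o\}$ together with all ancestors of its elements. This is trivial for $j=0$.

Let $Z$ be such a $j$-site, with $j\le q$. Call $\tau\in Z$ *good* if it has $d$ children in $X$ whose marks form a clash. Consider any $I\subseteq Z$ of size $\ell_j+1$. Each of the jobs $J(Z,I,x)$, for $x\in U$, has a slot in $X$ whose parent is in $I$. By (4.1), at least $|U|/d^q$ of these slots have the same parent $\tau$. Their marks label distinct vertices of $U$, so $\tau$ is good by Lemma 4.1.

As every such $I$ contains a good element, $Z$ has at least $w_j-\ell_j$ good elements. Their clashes give the required $(j+1)$-site.

Finally, a $(q+1)$-site is nonempty by (4.1). Any element of the site that we have found ends a chain in $X$. □

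**4.3 The reduction.** We apply the construction of Section 3.2 to this system. For a yes-instance, Lemmas 4.2 and 3.1 give $k$ elementary flows with congestion one. For a no-instance, Lemmas 4.3 and 3.2 give $N_q\le qk/r$. We may keep $r$ constant. We may also let $r$ be the size of the label cover instance, in which case $m$ is bounded by a polynomial in $r$.

THEOREM 4.1. *Fix $q\ge1$ and $r\ge2$. For undirected single source instances with $k=r^q$ sinks and with $h$ part of the input, it is NP-hard to distinguish between*

$$F_1\ge hk\qquad\text{and}\qquad F_q\le hk^{1-1/q}.$$

*Moreover, for every fixed $q$ there is $\varepsilon>0$ such that, unless P = NP, no polynomial time algorithm always finds a family with congestion $q$ and at least $N_1/m^{\varepsilon}$ members.*

Since $F_q\ge F_1$, the first statement also makes it NP-hard to approximate $F_q$ within a factor smaller than $k^{1/q}$. For $q=1$ this is tight. By Lemma 1.1, a largest family with congestion one for a single sink can be found by maximum flow computations, and for the best sink it has at least $N_1/k$ members.

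COROLLARY 4.1. *For every $k\ge2$, with $h$ part of the input, the best polynomial time approximation ratio for the value $F_1$ is exactly $k$, unless P = NP.*

## 5 Conclusion

For every $h\ge2$, the approximate duality of single source multiroute flows and cuts depends on the flow being fractional. For integral flows the worst ratio is linear in $k$, even in planar networks. For large $h$, a polynomial gap between fractional and integral flows remains under every constant congestion, and so does polynomial hardness.

Two questions are left open. First, we do not know whether $k^{1/q}$ is the worst value of $F/F_q$ for $q\ge2$. In terms of the number of edges and for fixed $q$, Theorem 3.1 gives $\Omega(m^{2/(q(q+5))})$, while randomized rounding [17] gives $O(m^{1/q})$. Second, our construction spends one route on every simulated arc, so it says nothing about fixed $h$. For fixed $h$, the minimum cut may still be within a polylogarithmic factor of the maximum half-integral flow.
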